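# How Much Can Multi-Point Questions Save? Nearly Matching Cubic Bounds for Independent Binary Labels Near the Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Questions about several points at once, such as "is any of these from class $c$?" and "are all of these from class $c$?", have been proposed to lower annotation costs in active learning. We determine, up to a logarithmic factor, how much they can save on points near the decision boundary. Consider $N$ independent binary labels whose known probabilities lie within $\delta$ of $1/2$, all of which must be obtained from an error-free annotator. Compared with one-by-one labeling, unrestricted yes/no questions can save on the order of $N\delta^2$ questions. We prove that every adaptive strategy using "All" and "Any" questions of any size saves only $O(N\delta^3\log(1/\delta))$ in expectation. The bound persists when a question may name a different class for each point. The exponent is optimal: two-point questions save on the order of $N\delta^3$ in large pools with a constant fraction of the probabilities at distance of order $\delta$ on each side of $1/2$. When all probabilities are equal and lie in $[0.42,0.58]$, "All" and "Any" questions save nothing.

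## 1 Introduction

Expert time is often the scarcest resource in building a classifier. Active learning economizes on it by sending the annotator those points about which the model is least certain. The form of the question offers a second way to economize. Huang, Yang and Fu (2025) supplement the usual "Class" question with "All" and "Any" questions on groups of points, and report large empirical gains. Their uncertainty bounds cover one-point questions only, and they identify the multi-point case as analytically difficult. This leaves open how much multi-point questions can add to the one-point questions in their theory.

We study this problem for the annotation step itself. A model supplies class probabilities for a pool of uncertain points, and their labels must be determined with as few questions as possible. Two extremes are understood. With arbitrary yes/no questions, Huffman (1952) coding comes within one question of the entropy. With "Any" questions about one fixed class, the task is group testing. More than $0.95$ bits per test are then achievable at every common prevalence up to $1/2$ (Aldridge 2019), but individual testing is optimal once all probabilities exceed $(3-\sqrt5)/2\approx0.382$ (Ungar 1960; Yao and Hwang 1988).

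Several works consider question families between these extremes. Marchesoni-Acland et al. (2023) replace Huffman questions by the practical question "are these proposed labels all correct?" and choose the proposals heuristically. Kontonis, Ma and Tzamos (2024) study "All" questions on regions when the labels come from a class of bounded VC dimension. Dagan et al. (2017) construct small question families that are nearly optimal for every distribution. For independent labels and questions that may name either class, we know of no earlier lower bound beyond the entropy. Ungar's theorem does not apply, because answers can now push a label's probability in either direction.

This paper gives three results for independent binary labels. (1) If all probabilities are within $\delta$ of $1/2$, the expected saving per label is $O(\delta^3\log(1/\delta))$, whereas entropy permits order $\delta^2$. This covers both the questions of Huang et al. and those of Marchesoni-Acland et al., with no limit on group size, adaptivity or computation. (2) Two-point "All" and "Any" questions achieve order $\delta^3$ on large pools that are spread at scale $\delta$ on both sides of $1/2$. (3) If the probabilities are equal and lie in $[0.42,0.58]$, one-by-one labeling is exactly optimal among "All" and "Any" strategies.

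Section 2 fixes the model and notation. Section 3 describes the two-point strategy. Section 4 states the bounds, and Section 5 discusses their scope. Complete proofs follow in the supplementary material.

## 2 Background and Notation

The pool consists of points $1,\dots,N$ with labels $y=(y_1,\dots,y_N)\in\{0,1\}^N$, and $p_i=\Pr(y_i=1)$. We write $h$ for binary entropy in bits, and use
$$2x^2\le 1-h(1/2+x)\le4x^2 .$$

A *clause question* specifies a set $S$ of points and a *sign* $c_i\in\{0,1\}$ for each $i\in S$. Point $i\in S$ is a *witness* if $y_i=c_i$. The answer is "Yes" exactly when there is a witness.

An "Any" question is a clause question whose signs are all equal. An "All" question for class $c$ is the negation of an "Any" question for class $1-c$. With two classes, "Class" and "Is" questions are the case $|S|=1$. Asking whether a list of proposed labels is entirely correct is the negation of a general clause question.

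A *strategy* chooses questions adaptively, possibly at random, until $y$ is determined. If it asks $T$ questions, its *saving* is $N-E[T]$. Every question is charged the same price, regardless of size. A surcharge for larger groups would preserve our lower bounds on cost.

## 3 Methodology

The construction labels $k+1$ points with $k$ questions, for a random $k$. Fix $0<\delta\le0.1$ and put
$$r=1/2-\delta,\qquad s=1/2+\delta,\qquad w=s/r .$$

### 3.1 Chains of labelings

A *chain* is a list of $n$ candidate labelings of $n-1$ points, in which consecutive labelings differ at one point and each point changes exactly once. A single unlabeled point is a chain with $n=2$. Each end of a chain is the only candidate in which a certain point $v$ has a certain class $c$.

To *work on* that end, take a new point $z$ with $\Pr(y_z=c)=r$, and ask whether either of $v,z$ is from class $c$.

- After "No", both points are labeled and the end candidate is removed.
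- After "Yes", every old candidate survives with $y_z=c$. The end candidate also survives with $y_z\ne c$. This adds a new end whose probability is $w$ times that of its neighbor.

In either case the result is a chain. We always work on the less probable end, and stop at $n=1$. Each question brings in one new point, so the starting point has then been labeled for free.

### 3.2 Labeling algorithm

Suppose the next available point has probability $\rho\le r$ of being in class $c$. With probability $(r-\rho)/(1-\rho)<1/2$, leave it unused and substitute a dummy with label $c$. The resulting *slot* has class $c$ with probability exactly $r$, independently of the past.

The chain is maintained without regard to which slots are dummies. A question with a dummy witness is answered without consulting the annotator, and other dummies are deleted from the question.

> **Algorithm 1: Labeling with two-point questions**
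>
> **Data:** A pool with at least $M$ points satisfying $p_i\le r$ and at least $M$ satisfying $p_i\ge s$.
>
> **Result:** All labels.
>
> 1. Set $m=\lceil1/\delta\rceil$ and $k=\lfloor M/(10^5m^3)\rfloor$.
> 2. Start a chain from one slot, and work on its less probable end until one candidate remains.
> 3. Repeat step 2 until $k$ chains are finished. Stop early if more than $M$ slots would be needed in total.
> 4. Label all undetermined points individually.

## 4 Theory

This section bounds the saving of every strategy from above, shows that Algorithm 1 nearly attains the bound, and treats equal probabilities. The assumptions are:

- **A1** The labels are independent, and the probabilities $p_i$ are known.
- **A2** Every answer is correct.
- **A3** $|p_i-1/2|\le\delta$ for all $i$, where $0<\delta\le0.1$.

Assumptions A1 and A2 describe a correctly specified probabilistic model and a perfect annotator. Assumption A3 describes a batch selected for high uncertainty.

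### 4.1 A lower bound for all clause questions

**Theorem 1.** *There is an absolute constant $K$ such that, under A1 to A3 and for every $N$, every strategy using clause questions satisfies*
$$E[T]\ \ge\ N-KN\delta^3\log(1/\delta).$$

Two consequences follow by completing a partial procedure. First, a procedure that asks $B$ questions on average determines at most $B+KN\delta^3\log(1/\delta)$ labels on average, since the rest can be asked individually. Second, allowing the output to be wrong with probability $\varepsilon$ lowers the bound by at most $\varepsilon N+1$. Indeed, one clause question verifies the output, and $N$ more correct it.

The proof matches each question saved under one labeling with a question wasted under a labeling that differs in at most two places. The two probabilities agree up to a factor $1+O(\delta)$. These errors cancel point by point, apart from an expected $O(N\delta^2\log(1/\delta))$ exceptions.

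### 4.2 Savings from two-point questions

**Theorem 2.** *Assume A1 and A2, and let $0<\delta\le0.1$. Suppose at least $M$ points have $p_i\le1/2-\delta$ and at least $M$ have $p_i\ge1/2+\delta$. For $M\ge M_0(\delta)$, Algorithm 1, which uses "All" and "Any" questions on at most two points, satisfies*
$$E[T]\le N-10^{-6}\delta^3M .$$
*With two-point clause questions, the same bound holds whenever $2M$ points have $|p_i-1/2|\ge\delta$.*

Consider a large pool with half of its probabilities at $1/2-\delta$ and half at $1/2+\delta$. The optimal savings compare as follows.

| Available questions | Saving per label |
|---|---|
| "Any" for one fixed class, any size | $0$ (Ungar; Yao and Hwang) |
| "All" and "Any" on at most two points | $\Omega(\delta^3)$ (Theorem 2) |
| All clause questions, any size | $O(\delta^3\log(1/\delta))$ (Theorem 1) |
| Arbitrary yes/no questions | $\Theta(\delta^2)$ (Huffman) |

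On this pool, larger groups and mixed signs improve on pairs by at most a factor $O(\log(1/\delta))$. As $\delta\to0$, they recover a vanishing fraction of the saving that entropy permits.

### 4.3 Equal probabilities

For "All" and "Any" questions, distance from $1/2$ alone does not guarantee a saving.

**Theorem 3.** *Assume A1 and A2, with $p_1=\dots=p_N\in[0.42,0.58]$. Every strategy using "All" and "Any" questions has $E[T]\ge N$.*

For a common probability $1/2+\delta$ with $0<\delta\le0.08$, Theorems 1 and 2 show that clause questions save $\delta^{3+o(1)}$ per label in large pools. They are therefore strictly more powerful than "All" and "Any" questions there.

## 5 Concluding Remarks

For independent binary labels near the decision boundary, the best possible saving from multi-point questions is cubic in the width of the band, up to a logarithm. No gain function or search over realizations can exceed this limit. Substantial improvements over one-point questions must come from outside this setting, for example from confident predictions, more classes, dependent labels, or the value of partial information for training.

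The results concern the determination of labels, and do not bound the test error of a refitted model. The constants have not been optimized. The logarithm in Theorem 1 enters through a single entropy estimate in Lemma 2, and whether it can be removed remains open.

---

# Supplementary Material

## S1 Proof of Theorem 1

A randomized strategy is a mixture of deterministic ones, and questions with foregone answers can be dropped. We therefore fix an optimal finite decision tree, for which $E[T]\le N$. By enlarging $K$, we may assume that $\delta$ is below a small absolute constant, at most $0.01$. Constants in $O(\cdot)$ are absolute, and
$$\Lambda=N\delta^2\log(1/\delta).$$

For a point $i$ in a given question, $r_i\in[0.49,0.51]$ denotes its prior probability of being a witness. We write $y^i$ and $y^{ij}$ for $y$ with the indicated labels flipped. One flip changes the prior probability by a factor $1+O(\delta)$, which is at least $0.96$.

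### S1.1 Almost every question introduces one point

Under the labeling $y$, question $t$ *pins* point $i$ if it is the first question that $y$ and $y^i$ answer differently. Until then $i$ is *free*. Let $J_t$ be the number of points pinned by question $t$. Every point is pinned exactly once, so $\sum_tJ_t=N$.

A "No" pins all free points of the question. A "Yes" pins one point if that point is free and is the only witness. Otherwise it pins nothing, and we call it *idle*. Pairing $y$ with $y^i$ gives, conditionally on the earlier answers,
$$\Pr(t\text{ pins }i)=\Pr(i\text{ is free and is the only witness})/r_i. \tag{1}$$
In particular, the conditional mean of $J_t$ is at most $3$.

Let $\lambda_t$ be the conditional probability of "Yes". Call a question *balanced* if $\lambda_t\le0.6$. Let $\tau_i$ be the first balanced question containing $i$, and let $u_i$ be the probability, given the answers before $\tau_i$, that $i$ is already pinned. Put $u_i=1$ if there is no such question.

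If $u_i\le0.01$, call $i$ an *own point* of question $\tau_i$. A question has at most one own point. Otherwise, with probability at least $0.38$ its answer would be "No" with two given points free. Flipping one or the other would give $\lambda_t\ge2(0.96)(0.38)>0.6$.

A question with an own point $z$ is *regular*, and its other points are *companions*. Let $A_t$ be the event that some companion is a witness.

**Lemma 1.** *In expectation:*

1. *There are $O(N\delta^2)$ irregular questions and $O(N\delta^2)$ points that are not own points.*
2. *There are $O(N\delta)$ regular questions at which $A_t$ occurs.*
3. *There are $O(N\delta^2)$ regular questions that are idle while their own point is not a witness.*

*Proof.* The chain rule gives $E\sum_th(\lambda_t)=\sum_ih(p_i)\ge N(1-4\delta^2)$. Hence
$$E\sum_t(\lambda_t-1/2)^2\le2N\delta^2, \tag{2}$$
and the expected number of unbalanced questions is $O(N\delta^2)$.

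Only an unbalanced question can pin $i$ before $\tau_i$, so (1) gives $E\sum_iu_i=O(N\delta^2)$. Markov's inequality bounds the number of points that are not own points. The number of irregular questions is $T$ minus the number of own points. This proves part 1.

For a regular question, put $\pi_t=\Pr(A_t)$, conditionally on earlier answers. Given that $z$ is free, its label has its prior law and is independent of the other labels. Therefore
$$1-\lambda_t\le(1-r_z)(1-\pi_t)+u_z,$$
$$\Pr(A_t,\ z\text{ is not a witness})\le(1-r_z)\pi_t+u_z .$$
The first inequality gives $0.49\pi_t\le|\lambda_t-1/2|+\delta+u_z$. Part 2 follows from (2) and Cauchy–Schwarz.

Let $W_t$ be the conditional probability of the event in part 3. The own point is pinned with probability at most $1-\pi_t$. Applying (1) to the companions,
$$E[J_t\mid\text{past}]\le1-\pi_t+\frac{(1/2+\delta)\pi_t+u_z-W_t}{1/2-\delta}\le1+5\delta\pi_t+3u_z-2W_t .$$
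Sum over all questions, using the bound $3$ for irregular ones. Since $\sum_tJ_t=N\ge E[T]$, we obtain $E\sum_tW_t=O(N\delta^2)$. ∎

### S1.2 An observer with a simple posterior

We introduce an observer who sees every answer and also inspects some labels directly. The strategy does not see the inspections. Revealing coordinates to weaken correlations, at a price measured by entropy, is a familiar device (Montanari 2008).

A point is *known* if it has been inspected or has appeared in a question answered "No". A question answered "Yes" is *open* while it has no known witness. The observer's posterior on the unknown labels is the product prior, conditioned on every open question having a witness.

A question is *proper* if it is regular and its own point is still unknown. Just before each question is answered, the observer inspects the following points in index order, stopping as soon as the question has a known witness:

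- for a proper question, the unknown companions that occur with the same sign in an open question;
- for any other question, all its unknown points.

An inspection that finds a witness is a *hit*. A proper question is *plain* if it has no known witness after these inspections. The observer can predict the answer to every question that is not plain, and only plain questions can become open. An own point lies in no earlier regular question. The inspections therefore maintain the following property.

**(R)** *Each unknown point occurs in at most one open question with each sign.*

In particular, each point is a witness of at most one open question. At a proper question, the own point's label has its prior law under the observer's posterior and is independent of all other labels.

Call $i$ *loose* if $y$ and $y^i$ have given the observer the same history so far. Equivalently, $i$ is unknown and is not the only witness of an open question. A point stops being loose when it is pinned or inspected. Call it *exposed* if it is inspected while loose. Thus every loose point is free, and a free point that is not loose has been exposed.

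A proper question is *crowded* if at least two companions are witnesses. For a plain question, let $\mu_t$ be the observer's probability of $A_t$ just before the answer.

**Lemma 2.** *The expected numbers of hits, exposed points, crowded questions, and points that are not own points of plain questions are all $O(N\delta^2)$. Moreover,*
$$E\sum_{t\text{ plain}}\mu_t=O(N\delta),\qquad E\sum_{t\text{ plain}}\mu_t^2=O(\Lambda). \tag{3}$$

*Proof.* All counts in this proof are expected counts.

*Improper questions.* A regular question is improper only if its own point was inspected at an earlier unbalanced question. That point was then in no open question, so the inspection was a hit with probability at least $0.49$. Each question has at most one hit. Lemma 1 therefore gives $O(N\delta^2)$ improper questions in all.

*Crowded questions.* At a proper question, requiring the own point to be a non-witness retains at least $0.49$ of the probability of any event concerning the other labels. A crowded question is idle. Lemma 1(3) thus bounds the number of crowded questions by $O(N\delta^2)$.

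The same argument bounds the number of hits, at proper questions, on a point that is the only witness of an open question. Such a point is already pinned, so the current question is idle.

*Hits.* Consider an inspection of $i$ at a proper question, and let $C$ be the open question containing $i$ with the same sign. Let $\nu_k$ be the observer's probability that $i$ is a witness and $C$ has exactly $k$ witnesses. We claim that
$$\nu_2=O(\nu_1+\nu_3).$$

By (R), flipping the second witness turns a labeling counted in $\nu_2$ into one counted in $\nu_1$. Fix a labeling counted in $\nu_1$, and let $L$ be the number of loose points of $C$. It arises in this way from exactly $L$ labelings.

Two of these $L$ points can be flipped together unless they are the only two witnesses of an open question. Each point belongs to at most one such pair. Hence at least $L(L-2)_+/2$ pairs give labelings counted in $\nu_3$, and different starting labelings give different results. Since $L\le3+L(L-2)_+/2$, the claim follows.

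Hits with $k=1$ were bounded above. A hit with $k\ge3$ closes a crowded question, which happens at most once for each such question. Adding at most one hit per improper question gives $O(N\delta^2)$ hits.

*Exposed points.* Given that an inspected point is loose, the inspection is a hit with probability at least $0.49$. So there are $O(N\delta^2)$ exposed points.

*Questions that are not plain.* Suppose a proper question has a known witness and its own point is a non-witness. Then it is either idle or pins an exposed point. Both possibilities have count $O(N\delta^2)$. Dropping the condition on the own point costs a factor of at most $1/0.49$. Together with Lemma 1(1), this proves the first assertion.

*The sums in (3).* The first bound follows from Lemma 1(2). For the second, there are at most $N$ inspections and $O(N\delta^2)$ hits. By concavity, the conditional entropies of the inspection outcomes sum to at most $Nh(O(\delta^2))=O(\Lambda)$. The observer's history determines $y$, so
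$$N(1-4\delta^2)\le E\sum_{t\text{ plain}}h\big(r_z+(1-r_z)\mu_t\big)+O(\Lambda).$$
There are at most $N$ plain questions, and $|r_z-1/2|\le\delta$. The inequality $h(1/2+x)\le1-2x^2$ finishes the proof. ∎

### S1.3 One more clause changes few loose points

Under (R), satisfying labelings correspond to sink-free orientations of a graph (Bubley and Dyer 1997). The next proof adapts the single-discrepancy coupling that Chen and Gu (2024) use for $b$-matchings and $b$-edge covers.

**Lemma 3.** *Let $\mathcal C$ be a family of clauses and $C_0$ a further clause, such that $\mathcal C\cup\{C_0\}$ is satisfiable and obeys (R). Let $P$ be the product prior conditioned on $\mathcal C$, and let $P'=P(\cdot\mid C_0)$. Call a point loose if it is not the only witness of a clause in $\mathcal C$. Then*
$$\sum_i|P'(i\text{ loose})-P(i\text{ loose})|\le7 .$$

*Proof.* We construct $y\sim P$ and $y'\sim P'$ by revealing the same coordinates in both. Throughout, the unrevealed coordinates of $y'$ face the constraints of $y$ and one extra *active* clause, initially $C_0$.

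Reveal the next point $i$ of the active clause. Conditioning on that clause can only raise the probability that $i$ is a witness of it. We can therefore couple the draws so that a witness in $y$ is a witness in $y'$. There are three cases.

- If $i$ is a witness in neither, continue with the same clause.
- If it is a witness in both, the remaining constraints agree. Finish with identical draws.
- If it is a witness only in $y'$, the active clause is satisfied. Look for a clause of $\mathcal C$ containing $i$ with the opposite sign. If one exists and has no previously revealed witness, it becomes active. Otherwise finish with identical draws.

When a clause becomes active, let $a_j$ be the conditional probability that its $j$th unrevealed point is the first witness in $y$ among those points. Put $\alpha=\sum_ja_j$. The corresponding probabilities for $y'$ are $a_j/\alpha$. The second case thus occurs at this clause with probability at least
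$$\sum_ja_j\Big(1-\frac{a_1+\dots+a_{j-1}}{\alpha}\Big)\ge\frac\alpha2 .$$
That case occurs at most once, so the expected sum of $\alpha$ over all active clauses is at most $2$.

An active clause other than $C_0$ has exactly one revealed witness in $y$ on activation. Hence the number $Z$ of these clauses having at least two witnesses in $y$ satisfies $E[Z]\le2$.

Let $i_1,\dots,i_k$ be the points where $y$ and $y'$ differ, in order. Consecutive ones lie in a common active clause, the earlier being a witness in $y$ and the later in $y'$. Every clause of $\mathcal C$ therefore has equally many witnesses in both labelings, except possibly one, which has the extra witness $i_k$ in $y$. At most one point outside this list is thus loose in only one labeling.

If $1<l<k$ and $i_l$ is loose in either labeling, one of its two adjacent active clauses is counted by $Z$. The two sets of loose points consequently differ in at most $3+2Z$ places. Take expectations. ∎

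### S1.4 Few points are pinned with their original sign

Call the own point of a plain question *reversed* if it is later pinned, while loose, by a plain question in which it has the same sign. In the chains of Section 3, this happens when a point added at one end is reached from the other.

**Lemma 4.** *The expected number of reversed points is $O(\Lambda)$.*

*Proof.* Let $i$ be the own point of an already answered plain question, with sign $c_i$ there. Under the observer's posterior, put
$$f_i=\Pr(i\text{ loose}),\qquad g_i=\Pr(y_i\ne c_i),\qquad \Psi=\sum_if_ig_i ,$$
where the sum is over all such points. The quantity $\Psi$ starts at zero and is never negative.

Consider one observation. Let $f_i',g_i'$ be the updated values, and let $\tilde f_i\ge f_i'$ be the updated probability that $i$ was loose just before it. Then
$$E[f_i'g_i']=f_ig_i+\operatorname{Cov}(\tilde f_i,g_i')-E[(\tilde f_i-f_i')g_i']. \tag{4}$$

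*A plain answer.* Write $\mu=\mu_t$ and $\lambda=r_z+(1-r_z)\mu$. The covariances vanish if $\mu\in\{0,1\}$. Otherwise let $P$ be the current posterior and $P'=P(\cdot\mid A_t)$.

On labels other than $y_z$, a "Yes" changes the posterior by $(1-r_z)\mu(P'-P)/\lambda$. Also $1-\lambda=(1-r_z)(1-\mu)$, and $P,P'$ differ on any event by at most $1-\mu$. The inspections ensure that Lemma 3 applies to the clause formed by the unknown companions. Hence
$$\sum_i\operatorname{Cov}(\tilde f_i,g_i')\le\frac{(1-r_z)^2\mu^2}{\lambda(1-\lambda)}\cdot7(1-\mu)\le8\mu^2 .$$
The new term $f_z'g_z'$ is zero after "No" and at most $(\mu/\lambda)^2$ after "Yes". Its mean is at most $3\mu^2$.

Suppose $i$ occurs in the question with its original sign. After "No" we have $g_i'=1$. Given that $i$ is pinned here while loose, the answer is "No" with probability $1-r_i$. The last term of (4) therefore subtracts at least $0.49$ times the probability that $i$ is reversed here.

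*An inspection of a point $j$.* Let $\omega$ be the hit probability; the covariances vanish unless $0<\omega<1$. Let $\mathcal C$ consist of the open questions not containing $j$. Given either value of $y_j$, the other unknown labels are conditioned on $\mathcal C$ and at most one further clause.

Defining looseness by $\mathcal C$ alone changes the set of loose points in at most two places. Two applications of Lemma 3 give
$$\sum_i|\Pr(i\text{ loose}\mid y_j=1)-\Pr(i\text{ loose}\mid y_j=0)|\le2(7+2)=18 .$$
The covariances in (4) thus sum to at most $18\omega$.

Other answers tell the observer nothing. Summing (4) over the history,
$$0.49\,E[\#\text{reversed}]\le11\,E\sum_t\mu_t^2+18\,E[\#\text{hits}]=O(\Lambda).\qquad∎$$

### S1.5 Matching saved questions with wasted ones

For every labeling,
$$N-T\le\sum_{t\text{ answered No}}(J_t-1)_+-\#\{\text{idle questions}\}. \tag{5}$$

We now identify questions with nodes of the decision tree. Suppose $y$ answers "No" at $t$, pinning a set $F$ with $|F|\ge2$. The labelings $y^i$, $i\in F$, all answer "Yes" at $t$ and end at different leaves. Exactly $|F|-1$ later nodes therefore split this family.

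Associate one *credit* of $y$, of value $\Pr(y)$, with each such node. The total value of all credits is the expectation of the sum in (5). An *idle pair* is a labeling together with a node at which it is idle.

**Lemma 5.** *Credits can be mapped injectively to idle pairs so that a credit of $y$ is sent to a labeling differing from $y$ in at most two places.*

*Proof.* For a credit with splitting node $v$, choose $i,j\in F$ such that $y^i$ and $y^j$ reach $v$ and answer "Yes" and "No", respectively. The witnesses of $y^i$ at $v$ lie in $\{i,j\}$. Use the first applicable rule.

**(a)** If $i$ is the only witness, take $(y^i,v)$. This is idle because $i$ was pinned at $t$.

**(b)** If $y^{ij}$ does not reach $t$, let $u$ be the node where it leaves that path, and take $(y,u)$. At $u$, the labelings $y,y^i,y^j$ give the same answer. A "No" set is a subcube and cannot contain exactly three corners of a square. So $y^{ij}$ answers "No", and the witnesses of $y$ at $u$ are exactly $i,j$.

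**(c)** If $j$ is the only witness of $y^i$ at $v$, take $(y^{ij},t)$. Its witnesses are exactly $i,j$.

**(d)** Otherwise take $(y^i,v)$, whose witnesses are exactly $i,j$.

An image of type (a) has a single witness, from which we recover $i$, then $y$, and then $t$. It determines its credit.

Every other image has two witnesses. These identify $\{i,j\}$ and the square $\{y,y^i,y^j,y^{ij}\}$. A credit is determined by $y$ and $\{i,j\}$. All four corners reach the image node in types (b) and (c), but not in type (d).

A collision must therefore involve credits of opposite corners $y$ and $x=y^{ij}$ with the same pair $\{i,j\}$. Their types must be (c) and (b), or both (d). If the credit of $y$ has type (c), then $x^j=y^i$ has the single witness $j$ at $v$, so the credit of $x$ has type (a). If the credit of $y$ has type (d), then $y$ separates from the other corners before $x$ does, so the credit of $x$ has type (b). Neither collision can occur. ∎

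### S1.6 Cancellation

Call a credit *good* if $t$ is plain under $y$ and $F=\{z,i\}$, where $z$ is the own point and $i$ is a loose companion. Let $X$ be the total value of the other credits.

**Step 1: $X=O(\Lambda)$.** Every point pinned by a question that is not plain is exposed. Such questions contribute $O(N\delta^2)$.

At a plain question, let $L_t$ count the loose companions, and let $L_t'$ count the other free companions. A "No" produces $L_t+L_t'$ credits, of which at most
$$2L_t'+L_t\mathbf 1\{L_t\ge2\}$$
are not good. The first term is again controlled by the number of exposed points.

An unknown companion that is a witness is necessarily loose, since it occurs in no open question with that sign. Let $\kappa_t$ be the observer's probability that $t$ is crowded. Flipping the unique companion witness gives, under the observer's posterior,
$$E[L_t\mathbf 1\{\text{No}\}]=\tfrac12(1+O(\delta))(\mu_t-\kappa_t). \tag{6}$$

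Suppose two unknown companions lie in a common open question. On the complement of $A_t$, both are witnesses of that question, so a fixed one of them can be flipped. This gives $\mu_t\ge0.96(1-\mu_t)$, and (6) is then $O(\mu_t^2)$.

If no two lie in a common open question, any two loose companions can be flipped together. Then $E[\binom{L_t}2\mathbf 1\{\text{No}\}]=O(\kappa_t)$.

In either case, $E[L_t\mathbf 1\{L_t\ge2,\text{ No}\}]=O(\mu_t^2+\kappa_t)$. Lemma 2 gives $X=O(\Lambda)$.

**Step 2: Evaluating the matching.** For a good credit, all four corners $y,y^i,y^z,y^{iz}$ reach $t$. Reassign it to the idle pair $(y^{iz},t)$, unless that pair is the image of another credit under Lemma 5. The map remains injective.

A credit that blocks a reassignment must have type (b), so it is not good. It blocks at most one reassignment. The blocked credits therefore have total value $O(X)$.

The value of any credit differs from the probability of its image by a relative amount $O(\delta)$. Write $e_{t,i}=1/2-r_i$ for point $i$ in question $t$. For a good credit,
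$$\Pr(y)-\Pr(y^{iz})=\Pr(y)\frac{1-r_i-r_z}{(1-r_i)(1-r_z)}=\Pr(y)\big\{4(e_{t,i}+e_{t,z})+O(\delta^2)\big\}.$$
By (3) and (6), good credits have total value $O(N\delta)$. Taking expectations in (5),
$$N-E[T]\le4E\sum_{\substack{t\text{ plain}\\ \text{answered No}}}\ \sum_{\substack{i\text{ loose}\\ \text{companion}}}(e_{t,z}+e_{t,i})+O(\delta\Lambda). \tag{7}$$
Here we have extended the sum from good credits to all loose companions, which changes it by $O(\delta X)$.

**Step 3: Collecting terms by point.** By (6) and Lemma 2, the terms $e_{t,z}$ in (7) contribute
$$2E\sum_{t\text{ plain}}e_{t,z}\mu_t+O(\delta\Lambda).$$
Note that $\mu_t$ is exactly the probability that $z$ remains loose after question $t$.

Given that a loose companion $i$ is pinned at $t$, the answer is "No" with probability $1-r_i=1/2+O(\delta)$. So the terms $e_{t,i}$ contribute twice the expected sum of $e_{t,i}$ over all such pinnings, up to $O(N\delta^3)$. Consequently
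$$N-E[T]\le2E\sum_i(\xi_i+\zeta_i)+O(\delta\Lambda),$$
where:

- $\xi_i=e_{t,i}$ if $i$ is the own point of a plain question $t$ and remains loose after it;
- $\zeta_i=e_{t',i}$ if $i$ is pinned, while loose, as a companion of a plain question $t'$;
- each is zero otherwise.

Suppose $i$ is the own point of a plain question and is neither exposed nor reversed. If that question pins it, then $\xi_i=\zeta_i=0$. Otherwise a later plain question pins it, with the opposite sign, and $\zeta_i=-\xi_i$.

By Lemmas 2 and 4, the expected number of remaining points is $O(\Lambda)$. Each has $|\xi_i+\zeta_i|\le2\delta$. Hence $N-E[T]=O(\delta\Lambda)$, proving Theorem 1. ∎

## S2 Proof of Theorem 2

**Lemma 6.** *A chain in Algorithm 1, if allowed to run to completion, uses at most $8\cdot10^4m^3$ slots in expectation.*

*Proof.* Up to reflection, the candidate probabilities are always proportional to
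$$w^a,\dots,w,1,w,\dots,w^b,\qquad0\le a\le b,\quad n=a+b+1 .$$
Put $D=b-a$ and $x=1/w$. The probability $\mu$ of the lighter end satisfies
$$\frac1\mu=\sum_{j=0}^ax^j+\sum_{j=1}^bx^{a-j}.$$
The length $n$ decreases by one with probability $s(1-\mu)$, and otherwise increases by one. We first show that
$$s(1-\mu)\ge\frac{n-1}{2n}. \tag{8}$$

If $a=b$, the odds of a decrease are $(1-x^a)/(1-x^{a+1})\ge a/(a+1)$, which is (8). In general, (8) is equivalent to
$$\frac1\mu\ge\frac{2n}{2+(1-x)(n-1)} .$$
Each increase of $b$ beyond $a$ raises the left side by at least one and the right side by at most one. This proves (8).

*Short chains.* Let $R=40m$ and $\phi(n)=(R-n)_+^2/n$. This function is nonincreasing. By (8), its expected increment is nonnegative, and is at least $1/n\ge1/R$ when $2\le n<R$. Since $\phi\le R^2$, the expected number of steps with $n<R$ is at most $R^3$.

*Long chains.* Let $\beta=2s(1-\mu)-1$ be the expected decrease in $n$. By (8), $\beta\ge-1/n$. If $D\ge m$, then $w\ge e^{4\delta}$ gives $\mu\le(w-1)/(e^4-1)<0.1\delta$. In that case $\beta\ge\delta\ge1/m$.

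Define
$$\eta(D)=\begin{cases}D^2,&D\le m,\\ 2m^2-(2m-D)_+^2,&D\ge m,\end{cases}\qquad V=n-\frac{\eta(D)}{8m}.$$
Thus $n-m/4\le V\le n$.

Suppose $n\ge20m$. If $D\le2m$, then $a\ge1$, so "No" raises $D$ by one and "Yes" changes it to $|D-1|$. For $D<m$, it follows that $E[\Delta\eta]=1+2D\beta\ge0.9$, and
$$E[\Delta V]\le\frac1{20m}-\frac{0.9}{8m}=-\frac1{16m}.$$
For $m\le D\le2m$ we have $E[\Delta\eta]\ge-1$, and for $D>2m$ we have $\Delta\eta=0$. In both cases $E[\Delta V]\le-1/m+1/(8m)$.

Optional stopping now shows that a return from $n=40m$ to $n=20m$ takes at most $16m(20m+m/4)=324m^2$ expected steps.

By (8), $1/n$ is a submartingale. From $n=20m$, the chain therefore finishes before reaching $40m$ with probability at least $1/(40m)$. The expected number of returns is at most $40m$. Including the starting slot, the total is at most
$$1+(40m)^3+40m\cdot324m^2\le8\cdot10^4m^3.\qquad∎$$

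Let $\varepsilon_M$ be the probability that Algorithm 1 stops early. The slot counts of completed chains are independent and identically distributed. Lemma 6 and the law of large numbers give $\varepsilon_M\to0$ for fixed $\delta$.

A newly introduced dummy is a witness, so every question actually put to the annotator introduces a real point. A finished chain thus loses nothing, and saves a question whenever its first slot is real. That event has conditional probability at least $1/2$. After an early stop, at most $N+M$ questions are asked in all.

The saving is therefore at least
$$\tfrac k2(1-\varepsilon_M)-(k+M)\varepsilon_M .$$
Since $m\le1.1/\delta$, this exceeds $10^{-6}\delta^3M$ for large $M$.

Finally, clause questions are unaffected by renaming the two classes separately at each point. Given $2M$ points with $|p_i-1/2|\ge\delta$, we may rename so that $M$ lie on each side. ∎

## S3 Proof of Theorem 3

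By symmetry, let the common probability be $p\in[0.42,0.5]$, and put $q=1-p$. Express every question as "Any" for class 0 or class 1. Points in an earlier question answered "No" have known labels, so we may assume they are never asked about again.

Call a class-0 question answered "Yes" *pending* until one of its points appears in a class-1 question answered "No". For a class-1 question on $S$, let $\sigma$ be the conditional probability of "No", and put
$$j=|S|-\#\{\text{pending questions meeting }S\}.$$

Choose one point of $S$ from each of these pending questions. At least $j$ points remain unchosen. Starting from any consistent labeling that is zero on $S$, their labels can be changed arbitrarily without contradicting an earlier answer. Hence $\sigma\le q^j$ when $j\ge1$.

For a class-0 question, put $j=1$ and let $\sigma$ be the conditional probability of "Yes".

Every point with label 0 is eventually pinned. It therefore either lies in a class-1 question answered "No", or is the only witness of a question that stays pending. The number of zeros is at most the sum of $j$ over class-1 "No" answers, plus the number of class-0 "Yes" answers. Thus $qN\le E\sum_tj_t\sigma_t$.

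Also $Nh(p)=E\sum_th(\sigma_t)$. With $a=\log_2(q/p)\ge0$, these combine to give
$$N\log_2(1/p)\le E\sum_t\{h(\sigma_t)+aj_t\sigma_t\}. \tag{9}$$

For $j\le1$, a summand is at most $\max_\sigma\{h(\sigma)+a\sigma\}=\log_2(1+2^a)=\log_2(1/p)$.

For $j\ge2$, it is at most $h(q^2)+2aq^2$, because $q^2<1/2$ and $jq^j\le2q^2$. This is also at most $\log_2(1/p)$, provided that
$$(1-q^2)\ln\frac1{1-q^2}\le(1-2q^2)\ln\frac1p .$$
On $[0.42,0.5]$, the left side decreases in $p$ and is below $0.273$. The right side is a product of positive log-concave functions, so its minimum is at an endpoint. Both endpoint values exceed $0.283$.

Every summand in (9) is thus at most $\log_2(1/p)$, which gives $E[T]\ge N$. ∎
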